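# The interventional distributions of causal models with feedback: characterization and hardness of learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Which collections of observational and interventional distributions can come from one causal model, if the model may contain both latent confounders and feedback? Without feedback, the answer is due to Tian, Kang and Pearl: the distributions must respect a causal order and satisfy one inclusion–exclusion inequality for each entry of the data. We treat simple structural causal models, the standard models with feedback, whose equations have a unique solution under every intervention. When each variable has two values that the data do not use, the data are realizable if and only if the outcomes of the experiments can be coupled so as to pass an explicit test. We then show that no tractable criterion exists unless P = NP. Realizability is NP-complete for three variables, even when every interventional distribution is given, although it is in P for two. For every $\varepsilon>0$ and a constant number of variables, it is NP-hard to tell realizable data from data that every model misses by $1-\varepsilon$ in total variation, even when all inclusion–exclusion inequalities hold. Simple models therefore cannot be properly learned in polynomial time, even weakly, unless NP = RP. Finally, and unconditionally, any linear description of the realizable data on $n$ binary variables needs $2^{\Omega(2^n/n^3)}$ inequalities. This is tight up to a polynomial factor in the exponent.

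## 1 Introduction

A learner who runs several experiments on a system obtains one distribution from each. Fitting a causal model means finding one set of mechanisms that explains all of these distributions. It is therefore basic to know which collections of distributions have such an explanation, and whether one can be found efficiently.

Take a market with a price and a quantity, each responding to the other. Suppose that, in a given state of the market, fixing the price at $p$ would produce the quantity $q$, and fixing the quantity at $q$ would produce the price $p$. Then $(p,q)$ is an equilibrium. If the equilibrium is always unique, it follows that
$$P(q\mid \mathrm{do}(p))+P(p\mid \mathrm{do}(q))\le 1+P(p,q),$$
whatever the latent confounding. This is an *inclusion–exclusion inequality*.

Tian, Kang and Pearl [1] showed that such inequalities, together with the existence of a causal order, characterize the interventional distributions of *acyclic* models with latent variables and unknown graph. The inequalities have since been used to bound the effects of untried interventions [2] and to axiomatize interventional reasoning [3].

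We solve the corresponding problem for models with feedback. The models we study have a unique solution under every intervention. They are the models of Galles and Pearl [4] and Halpern [5], and are called *simple* in Ref. [6]. We obtain three results.

The first is an exact characterization (Theorem 1). In a simple model, two different configurations cannot both satisfy the equations of all the variables on which they differ. If every variable has two values that the data do not use, this is the only constraint, for any set of experiments.

The second is that realizability is intractable, even when the outcome distribution of *every* experiment is known. It is NP-complete for three variables (Theorem 2). For a larger constant number of variables, it is NP-hard to distinguish a perfect fit from an error of $1-\varepsilon$ in total variation (Theorem 3). The hard instances satisfy all inclusion–exclusion inequalities, so these inequalities can fail to detect an almost total misfit. We deduce that proper learning is hard (Corollary 1), whereas acyclic models on a fixed number of variables can be properly learned in polynomial time.

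The third result concerns $n$ binary variables (Theorem 4). For acyclic models with a given order, $4^n$ inequalities describe the realizable data. With feedback, doubly exponentially many are needed, even if auxiliary variables are allowed. The brute-force linear program with one variable for each tuple of response functions, in the style of Ref. [7], is thus close to optimal.

Earlier work on feedback answers different questions. Refs. [4, 5, 8] give axioms for counterfactuals, which describe several experiments on the same unit. Experimental data contain only the marginals of these counterfactuals. Ref. [5] also proves that satisfiability of causal formulas is NP-hard, but there the number of variables grows and most experiments are left unspecified. The closest result we know comes from physics. Baumeler and Wolf [9] found logically consistent processes on three bits that are not mixtures of consistent deterministic ones. Translated through Lemma 1 below, this shows that inclusion–exclusion is not sufficient for three binary variables. We do not claim that fact as new. To our knowledge, the characterization, the size of the failure and the complexity of the problem had not been determined.

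Section 2 fixes the definitions and quotes the external results we use. Section 3 introduces agreement sets, on which all the proofs rest. Sections 4, 5 and 6 prove the three results in turn. Section 7 treats two tractable special cases, and Section 8 lists open problems.

## 2 Preliminaries

Let $V=\{1,\dots,n\}$ index variables with finite state spaces $\mathcal X_i$. A *point* is an element of $\mathcal X_V=\prod_i\mathcal X_i$. An *experiment* is a pair $e=(A,a)$ with $A\subseteq V$ and $a\in\mathcal X_A$. It fixes the variables in $A$ and leaves the others *free*. The case $A=\emptyset$ is passive observation. A point $x$ *extends* $e$ if $x_A=a$.

**Definition 1 (Simple model).** A *system* is a tuple $f$ of functions $f_i:\mathcal X_{V\setminus\{i\}}\to\mathcal X_i$. A point $x$ *solves* $e=(A,a)$ if it extends $e$ and $x_i=f_i(x_{-i})$ for all $i\notin A$. The system is *simple* if every experiment has exactly one solution, written $\mathrm{sol}_f(e)$. A *simple model* is a random simple system $F$.

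The randomness of $F$ stands for the latent variables, so arbitrary confounding is allowed. No graph is prescribed.

**Definition 2 (Data and realizability).** A *data set* assigns to each experiment $e$ in some set $\mathcal E$ a distribution $P_e$ on the points extending $e$. It is *realizable* if there is a simple model $F$ with $\mathrm{sol}_F(e)\sim P_e$ for all $e\in\mathcal E$. A *table* is a data set that includes every experiment. The *distance* between two tables is $\max_e \mathrm{TV}(P_e,P'_e)$.

A table has $N=2^n\prod_i|\mathcal X_i|$ entries. In computational statements all of them are written out as rational numbers. Realizability of tables is in NP: by Carathéodory's theorem, a mixture of at most $N+1$ systems suffices, and each system can be written down and checked in time polynomial in $N$.

**Definition 3 (Inclusion–exclusion).** For a table $P$ and a point $x$, let $\mu_x$ be the unique function on subsets of $V$ such that
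$$P_{(V\setminus S,\;x_{V\setminus S})}(x)=\sum_{T\supseteq S}\mu_x(T)\qquad\text{for all }S\subseteq V. \tag{1}$$
By Möbius inversion,
$$\mu_x(T)=\sum_{S\supseteq T}(-1)^{|S\setminus T|}P_{(V\setminus S,\;x_{V\setminus S})}(x).$$
The table *satisfies inclusion–exclusion* if $\mu_x(T)\ge0$ for all $x$ and $T$.

For a graph $H$, the *stable set polytope* $\mathrm{STAB}(H)$ consists of the vectors $(\Pr[u\in I])_u$, where $I$ is a random independent set. Relating marginal problems to such polytopes is a familiar idea in the study of nonlocality and contextuality [10, 11]. The *extension complexity* of a polytope is the least number of inequalities in a linear description of it, with auxiliary variables and equations allowed at no cost.

For a graph $G$, let $G^{\triangle}$ have the vertices $(v,j)$ with $v\in V(G)$ and $j\in\{1,2,3\}$. Two distinct vertices are adjacent if they have the same $v$, or if they have the same $j$ and adjacent $v$. Independent sets of $G^\triangle$ are proper partial 3-colourings of $G$. Hence
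$$(\tfrac13,\dots,\tfrac13)\in\mathrm{STAB}(G^\triangle)\iff G\text{ is 3-colourable}. \tag{2}$$
Indeed, a colouring with randomly permuted colours has these marginals, and these marginals force $\mathbb E|I|=|V(G)|$.

We use three published results.

**Fact 1** ([12, 13]). *There are constants $\Delta$ and $\delta>0$ for which the following is NP-hard. Given a graph $G$ of maximum degree at most $\Delta$, distinguish the yes case, where $G$ is 3-colourable, from the no case, where every 3-colouring leaves at least a $\delta$ fraction of the edges monochromatic.*

We may assume that $G$ has no isolated vertices.

**Fact 2** (Parallel repetition [14]). *If a two-prover one-round game has value at most $1-\delta'$, where $\delta'>0$, then its $t$-fold repetition has value at most $\rho^t$. Here $\rho<1$ depends only on $\delta'$ and the sizes of the answer sets.*

**Fact 3** ([15]). *There is a family of $m$-vertex graphs of bounded degree whose stable set polytopes have extension complexity $2^{\Omega(m/\log m)}$.*

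## 3 Agreement Sets

At a point $x$, each variable has an assigned value $x_i$ and a *natural value* $f_i(x_{-i})$, which its mechanism returns. This is the distinction made by splitting nodes in Ref. [16]. We write $f(x)$ for the vector of natural values. The *agreement set* of $x$ is
$$\mathrm{ag}_f(x)=\{i: f_i(x_{-i})=x_i\}.$$
A point extending $(A,a)$ solves it exactly when $V\setminus A\subseteq\mathrm{ag}_f(x)$.

**Lemma 1.** *If a simple model $F$ realizes a table, then $\mu_x(T)=\Pr[\mathrm{ag}_F(x)=T]$. In particular, the table satisfies inclusion–exclusion. If the variables are binary, the table determines the law of $F(x)$ for every $x$.*

*Proof.* Since solutions are unique, the left side of (1) equals $\Pr[S\subseteq\mathrm{ag}_F(x)]$. So the law of $\mathrm{ag}_F(x)$ satisfies (1), which determines $\mu_x$. For binary variables, $x$ and $\mathrm{ag}_F(x)$ determine $F(x)$. ∎

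For acyclic models the inequalities are those of Ref. [1]. The recovery of natural values from binary interventional data appears in Ref. [17, Appendix B], where it is credited to Lauand. Lemma 1 notes that neither argument needs acyclicity.

Write $D(x,x')=\{i:x_i\ne x'_i\}$.

**Lemma 2.** *If $f$ is simple and $x\ne x'$, then $D(x,x')\not\subseteq \mathrm{ag}_f(x)\cap\mathrm{ag}_f(x')$.*

*Proof.* Otherwise both points solve the experiment that fixes their common values outside $D(x,x')$. ∎

Simple systems on binary variables are the unique sink orientations of the cube, and there Lemma 2 is a form of the condition of Szabó and Welzl [18]. Inclusion–exclusion constrains the agreement set at one point at a time, while Lemma 2 links different points.

## 4 Realizability with Spare Values

We now show that Lemma 2 is the only obstruction when the state spaces are slightly larger than the data require.

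**Definition 4 (Consistent outcomes).** Let $(x^e)_{e\in\mathcal E}$ be a list of points with $x^e$ extending $e$. For each point $x$, let $S(x)$ be the union of the sets of free variables of the experiments with $x^e=x$. Thus $S(x)=\emptyset$ if $x$ is not listed. The list is *consistent* if
$$D(x,x')\not\subseteq S(x)\cap S(x')\qquad\text{for all }x\ne x'. \tag{3}$$

**Theorem 1.** *Consider a data set on any set $\mathcal E$ of experiments. Suppose that each state space has two values that are neither imposed by an experiment in $\mathcal E$ nor observed with positive probability. Then the data set is realizable if and only if the distributions $P_e$ have a coupling that is consistent with probability one.*

Equivalently, by separation of convex sets, the data are realizable if and only if, for all real weights $\lambda$,
$$\sum_{e,x}\lambda(e,x)P_e(x)\le\max_{(x^e)\text{ consistent}}\ \sum_e\lambda(e,x^e).$$
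The criterion mentions only the experiments performed. By Carathéodory's theorem, it gives certificates of size polynomial in the listed data, even when a system is exponentially larger.

To prove it, we must give a unique solution to every experiment that was *not* performed. Call the two unused values $\bot$ and $\top$ *spare*, and call all other values *ordinary*. A point is ordinary if all its coordinates are. An experiment $(A,a)$ is ordinary if $A\neq V$ and $a$ has only ordinary values. Experiments with $A=V$ are trivial, and we ignore them.

For a nonempty set $B=\{b_1<\dots<b_k\}$, the *negative cycle* on $B$ is the set of equations
$$x_{b_1}=\neg x_{b_k},\qquad x_{b_2}=x_{b_1},\quad\dots,\quad x_{b_k}=x_{b_{k-1}}$$
on $\{\bot,\top\}^B$, where $\neg$ swaps the spare values. It has no solution. If one or more variables are fixed and their equations dropped, it has exactly one.

We need some notation. For an experiment $e$:

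- $e^\circ$ is the ordinary experiment obtained by freeing the variables that $e$ fixes at spare values.
- $\alpha(e)$ is the extension of $e$ with all free variables equal to $\bot$.
- If $e\ne e^\circ$, then $\beta(e)$ is the extension of $e$ whose free variables satisfy their equations in the negative cycle on the free set of $e^\circ$.

For a point $x$ whose set $B$ of spare coordinates is nonempty:

- $e_x$ is the ordinary experiment $(V\setminus B,x_{V\setminus B})$.
- $U(x)=\{i\in B:x_i=\bot\}$.
- $W(x)$ is the set of $i\in B$ whose equation in the negative cycle on $B$ holds at $x$. Note that $W(x)\ne B$.

**Lemma 3 (Extension).** *Let $S$ map ordinary points to subsets of $V$ and satisfy (3). Say that an ordinary point $x$ covers an ordinary experiment $(A,a)$ if it extends it and $V\setminus A\subseteq S(x)$. Each ordinary experiment has at most one covering point, and there is a simple system $f$ with*
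$$\mathrm{sol}_f(e)=\begin{cases}\alpha(e)&\text{if }e^\circ\text{ is not covered},\\ \text{the covering point}&\text{if }e=e^\circ\text{ is covered},\\ \beta(e)&\text{if }e\ne e^\circ\text{ and }e^\circ\text{ is covered}.\end{cases}$$

*Proof.* Two covering points would violate (3). To define $f_i(x_{-i})$, let $B$ consist of $i$ and the spare coordinates of $x_{-i}$. Consider the ordinary experiment $(V\setminus B,x_{V\setminus B})$.

1. If it is not covered, output $\bot$.
2. If it is covered and $|B|\ge2$, output the right side of the equation for $i$ in the negative cycle on $B$.
3. If it is covered and $B=\{i\}$, output the $i$-th coordinate of the covering point.

At an ordinary point $x$, rules 1 and 3 give $\mathrm{ag}_f(x)=S(x)$.

Now let $x$ have a nonempty set $B$ of spare coordinates. For $i\notin B$, rule 1 or 2 outputs a spare value, so $i\notin\mathrm{ag}_f(x)$. For $i\in B$, the rules consult $e_x$. Therefore $\mathrm{ag}_f(x)=U(x)$ if $e_x$ is not covered, and $\mathrm{ag}_f(x)=W(x)$ if it is. In particular, if such a point solves an experiment $e$, then all the free variables of $e$ are spare at $x$, and so $e_x=e^\circ$.

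Suppose that $e$ is ordinary. Its ordinary solutions are its covering points. If $e$ is covered, any other solution would satisfy an entire negative cycle, so there is none. If $e$ is not covered, its only solution is $\alpha(e)$.

Suppose that $e\ne e^\circ$. Then no extension of $e$ is ordinary. The only solution is $\alpha(e)$ if $e^\circ$ is not covered, and $\beta(e)$ if it is. ∎

*Proof of Theorem 1.* If $F$ realizes the data, then $(\mathrm{sol}_F(e))_{e\in\mathcal E}$ is a coupling with $S(x)\subseteq\mathrm{ag}_F(x)$. It is consistent by Lemma 2.

Conversely, draw a consistent list from the coupling and apply Lemma 3 to its map $S$. Each $x^e$ covers $e$, so the resulting simple system has $\mathrm{sol}_f(e)=x^e$ for all $e\in\mathcal E$. ∎

## 5 Realizability for a Fixed Number of Variables

Our hard instances are built from experiments that fix one variable. We first show how to complete such data to a table.

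**Definition 5 (Claim graph).** A *claim graph* is a graph whose nodes have a proper colouring $\kappa$ with colours in $V$. Each node $c$ has a finite set of labels, with a distribution $\pi_c$. Each label of $c$ *claims* a set of neighbours of $c$, no two of the same colour. A labelling of some or all nodes is *conflict-free* if no two labelled nodes claim each other.

A claim graph determines state spaces as follows. The ordinary values of variable $i$ are the nodes of colour $i$ and all node–label pairs $(c,\ell)$, which we call *tags*. The two spare values are added. Let $e_c$ be the experiment that fixes variable $\kappa(c)$ at $c$. Define the point $x^{c,\ell}$ by
$$x^{c,\ell}_i=\begin{cases}c&\text{if }i=\kappa(c),\\ b&\text{if }\ell\text{ claims a node }b\text{ of colour }i,\\ (c,\ell)&\text{otherwise.}\end{cases}$$

The claim graph is *admissible* if the points $x^{c,\ell}$ are distinct and if, for every set $K$ of nodes of distinct colours with $2\le|K|<n$,
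$$\sum_{c\in K}\pi_c\big(\text{the label claims every node of }K\setminus\{c\}\big)\le1. \tag{4}$$
A simple system $f$ *gives the label $\ell$ to $c$* if $\mathrm{sol}_f(e_c)=x^{c,\ell}$. If there is no such $\ell$, it leaves $c$ unlabelled.

**Lemma 4.** *Fix $n\geq 3$. For an admissible claim graph, the partial labelling given by any simple system is conflict-free. Moreover, one can compute in polynomial time a table $P$ such that:*

*(a) $P_{e_c}$ is the law of $x^{c,\ell}$ for $\ell\sim\pi_c$;*

*(b) $P$ satisfies inclusion–exclusion;*

*(c) $P$ is realizable if some random conflict-free labelling of all nodes has the marginals $\pi_c$.*

*Proof.* For $b\ne c$, labels $\ell$ of $c$ and $\ell'$ of $b$ make the two nodes claim each other exactly when
$$D(x^{c,\ell},x^{b,\ell'})\subseteq V\setminus\{\kappa(c),\kappa(b)\}. \tag{5}$$
The two points are distinct, so by Lemma 2 they cannot then solve $e_c$ and $e_b$ in the same simple system. This proves the first assertion.

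Say that $(c,\ell)$ *serves* an ordinary experiment $e=(A,a)$ if $x^{c,\ell}$ extends $e$ and $\kappa(c)\in A$. Let $q(e)$ be the sum of $\pi_c(\ell)$ over the pairs that serve $e$. Then $q(e)\le1$:

- If $a$ contains a tag, at most one pair serves $e$.
- If $|A|\le1$, all the serving pairs have the same node.
- Otherwise $q(e)$ is the left side of (4) for the set of nodes in $a$.

Write $[x]$ for the point mass at $x$, and define
$$P_e=\begin{cases}\displaystyle\sum_{(c,\ell)\text{ serves }e}\pi_c(\ell)\,[x^{c,\ell}]+(1-q(e))\,[\alpha(e)]&\text{if }e=e^\circ,\\[3ex] q(e^\circ)\,[\beta(e)]+(1-q(e^\circ))\,[\alpha(e)]&\text{if }e\ne e^\circ.\end{cases} \tag{6}$$
The pairs that serve $e_c$ are exactly those with node $c$, which gives (a).

For (b), we exhibit a nonnegative solution of (1) at every point. At $x=x^{c,\ell}$, put mass $\pi_c(\ell)$ on $V\setminus\{\kappa(c)\}$ and the remaining mass on $\emptyset$. At any other ordinary point, put mass one on $\emptyset$. In both cases (1) is immediate from (6).

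At a point $x$ with nonempty spare set $B$, put mass $q(e_x)$ on $W(x)$ and mass $1-q(e_x)$ on $U(x)$. To check (1), take $S\ne\emptyset$ and $e=(V\setminus S,x_{V\setminus S})$. If $S\not\subseteq B$, both sides vanish. If $S\subseteq B$, then $e^\circ=e_x$, and $x=\alpha(e)$ exactly when $S\subseteq U(x)$. For $S\ne B$, we have $x=\beta(e)$ exactly when $S\subseteq W(x)$. For $S=B$, there is no $\beta$ term and $S\not\subseteq W(x)$. So (1) holds.

For (c), draw a conflict-free labelling $(\ell_c)_c$. Set $S(x^{c,\ell_c})=V\setminus\{\kappa(c)\}$, and set $S(x)=\emptyset$ at all other ordinary points. By (5), this map satisfies (3). The point $x^{c,\ell}$ covers $e$ exactly when $\ell_c=\ell$ and $(c,\ell)$ serves $e$. Covering points are unique, so $e$ is covered with probability $q(e)$. The random system given by Lemma 3 therefore has the table (6). ∎

### 5.1 Three variables

**Theorem 2.** *There is a constant $\varepsilon_0>0$ for which the following is NP-hard. Given a table on three variables that satisfies inclusion–exclusion, decide whether it is realizable or at distance greater than $\varepsilon_0$ from every realizable table. In particular, realizability of tables on three variables is NP-complete.*

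*Proof.* Take $G$ from Fact 1 and let $H=G^\triangle$, which has maximum degree at most $\Delta+2$.

*Construction.* Each edge $h$ of $H$ becomes a node of colour 3. A vertex $u$ of $H$ with incident edges $h_1,\dots,h_d$ becomes a path of nodes $u_1,\dots,u_d$, coloured 1 and 2 alternately. We join $u_j$ to $h_j$. Thus each edge node has two neighbours, one for each of its endpoints. The labels are as follows.

- The node $u_j$ has the label *on* with probability $1/3$. This label claims $h_j$, and also $u_{j+1}$ if $j<d$.
- The node $u_j$ has the label *off* with probability $2/3$. This label claims $u_{j-1}$ if $j>1$.
- An edge node has two labels of probability $1/2$, each claiming one of its two neighbours.

A point $x^{c,\ell}$ that contains a tag determines $(c,\ell)$. The only points without a tag consist of the nodes $u_j,u_{j+1},h_j$, and these determine $u$ and $j$. So the points are distinct. In (4) only pairs occur, and the sum is $\frac13+\frac23$, $\frac13+\frac12$ or $0$. The claim graph is therefore admissible. Let $P$ be the table of Lemma 4.

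*Yes case.* By (2), $H$ has a random independent set $I$ with all marginals $1/3$. Label every $u_j$ on if $u\in I$, and off otherwise. Let each edge node claim the neighbour belonging to an endpoint outside $I$, using a fair coin if both endpoints are outside. This labelling is conflict-free. Each label of an edge node has probability $\frac13+\frac13\cdot\frac12=\frac12$. So $P$ is realizable.

*No case.* For a simple system $f$, let $I(f)$ be the set of vertices $u$ such that $f$ labels all of $u_1,\dots,u_d,h_1,\dots,h_d$ and gives $u_1$ the label on.

If $u_j$ is on, then $u_{j+1}$ cannot be off, because the two would claim each other. Hence all the nodes $u_j$ are on when $u\in I(f)$. If both endpoints of an edge $h$ were in $I(f)$, both neighbours of $h$ would claim $h$, while $h$ claims one of them. So $I(f)$ is independent.

Set $\varepsilon_0=\delta/(24\Delta(\Delta+2))$. Suppose that the table of a simple model $F$ is within $\varepsilon_0$ of $P$. A union bound over the $2d$ experiments involved gives
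$$\Pr[u\in I(F)]\ge\tfrac13-2(\Delta+2)\varepsilon_0 .$$
The partial colouring $I(F)$ thus leaves at most $6(\Delta+2)\varepsilon_0|V(G)|$ vertices of $G$ uncoloured in expectation. Colour these arbitrarily. Each lies on at most $\Delta$ edges, and $|V(G)|\le2|E(G)|$. Hence
$$\mathbb E[\text{fraction of monochromatic edges}]\le12\Delta(\Delta+2)\varepsilon_0=\delta/2. \tag{7}$$
This is impossible in the no case. ∎

### 5.2 A gap close to one

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is an $n$ for which the following is NP-hard. Given a table on $n$ variables that satisfies inclusion–exclusion, decide whether it is realizable or at distance greater than $1-\varepsilon$ from every realizable table.*

*Proof.* Take $G$ from Fact 1, and consider the standard colouring game, as in Ref. [13]. The first prover receives a uniformly random edge and gives its endpoints two different colours. The second receives a uniformly random endpoint of that edge and gives it a colour. They win if they agree.

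In the no case the value is at most $1-\delta/2$. By Fact 2, we can fix a constant $t$ such that the $t$-fold game has value at most $\varepsilon/4$ in the no case.

*Tuples.* Call two distinct $t$-tuples of edges *adjacent* if, in every coordinate, their edges have an endpoint in common. Each tuple has at most $d=(2\Delta)^t$ neighbours. A label of a tuple consists of a proper colouring of each of its $t$ edges, chosen separately, and a dummy symbol in $\{0,\dots,d\}$. Identify the labels of each tuple with $[L]$, where $L=6^t(d+1)$. Labels of adjacent tuples *disagree* if in some coordinate they give different colours to the same vertex.

In the no case, at most an $\varepsilon/4$ fraction of the tuples can be labelled without disagreement. To see this, let the first prover follow such a partial labelling. The labelled tuples that contain a given tuple of vertices are pairwise adjacent, so they colour it in the same way. The second prover answers with that colouring. The provers then win whenever the first receives a labelled tuple.

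*Construction.* In our claim graph, each pair of nodes will forbid at most one pair of labels. We therefore use many copies of each tuple.

Put $\gamma=\varepsilon/(4L)$. Fix a constant $M$ and a map $\varphi:[M]^2\to[L]^2$ that takes every value on every product $Y\times Y'$ with $|Y|,|Y'|\ge\gamma M$. Such a map exists for large $M$, since a uniformly random one fails with probability at most $4^ML^2(1-L^{-2})^{\gamma^2M^2}$.

The nodes are the pairs $(r,s)$, where $r$ is a tuple and $s\in[M]$. Each has the labels of $r$, with the uniform distribution. Order the tuples. For adjacent $r<r'$ and $s,s'\in[M]$, let $(\ell,\ell')=\varphi(s,s')$. If the label $\ell$ of $r$ and the label $\ell'$ of $r'$ disagree, join $(r,s)$ to $(r',s')$. Let the label $\ell$ of the first node claim the second, and the label $\ell'$ of the second claim the first.

The degree is at most $dM$. Colour the nodes greedily with $(dM)^2+1$ colours so that nodes within distance two have different colours. Set $n=(dM)^2+2$. One colour is unused, so every point $x^{c,\ell}$ contains its tag, and the points are distinct.

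In (4), the nodes with a nonzero term are pairwise adjacent. They belong to distinct, pairwise adjacent tuples, so there are at most $d+1$ of them. Each term is at most $1/L$, because only one label claims a given neighbour. The claim graph is therefore admissible. Let $P$ be the table of Lemma 4.

*Yes case.* Take $t$ copies of a proper colouring of $G$, and permute the colours of each copy independently and uniformly. Label each tuple using the $j$-th copy in coordinate $j$ and a uniform dummy symbol. Give every node $(r,s)$ the label of $r$. The marginals are uniform and no labels disagree. So the labelling is conflict-free and $P$ is realizable.

*No case.* Fix a simple system $f$. Call a label *popular* for $r$ if $f$ gives it to at least $\gamma M$ of the nodes $(r,s)$. Popular labels of adjacent tuples cannot disagree, since the property of $\varphi$ would then yield two nodes that claim each other.

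Hence at most an $\varepsilon/4$ fraction of the tuples have a popular label. For any other tuple, at most a fraction $L\gamma=\varepsilon/4$ of its nodes are labelled. It follows that
$$f\text{ labels at most an }\varepsilon/2\text{ fraction of all nodes.} \tag{8}$$
For any simple model $F$, some node $c$ is therefore labelled with probability at most $\varepsilon/2$. The law of $\mathrm{sol}_F(e_c)$ is then at total variation distance at least $1-\varepsilon/2$ from $P_{e_c}$. ∎

Applying the construction to $G=K_4$, with $\Delta=3$ and $\delta=1/6$, gives an unconditional statement. A table can satisfy inclusion–exclusion and still be at distance greater than $1-\varepsilon$ from every realizable table.

### 5.3 Proper learning

A *proper learner with error $\eta$* is told the state spaces and may draw independent samples from any experiment on an unknown simple model. With probability at least $2/3$, it must output a simple model whose table is within $\eta$ of the true one. The output is a circuit that maps random bits to simple systems, written as lookup tables.

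For fixed $n$, polynomially many samples suffice to estimate the whole table. The obstacle is computational.

**Corollary 1.** *Unless $\mathrm{NP}=\mathrm{RP}$, no proper learner running in time polynomial in the size of the table achieves error $\varepsilon_0$ on three variables. Likewise, for every $\varepsilon\in(0,1)$ there is an $n$ such that none achieves error $1-\varepsilon$ on $n$ variables.*

*Proof.* Given $G$, compute $P$ and run the learner on samples from $P$, stopping it at its time bound. Draw one system $f$ from its output. Reject if there is no such system or if it is not simple.

For three variables, accept if the colouring obtained from $I(f)$ has less than a $\delta$ fraction of monochromatic edges. This never happens in the no case. In the yes case, when the learner succeeds, it happens with probability at least $1/2$, by (7) and Markov's inequality.

For the second statement, accept if $f$ labels more than an $\varepsilon/2$ fraction of the nodes. By (8), this never happens in the no case. In the yes case, when the learner succeeds, each node is labelled with probability at least $\varepsilon$. We then accept with probability at least $\varepsilon/2$.

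In either case, constantly many repetitions give an RP algorithm for the problem of Fact 1. ∎

## 6 Realizability for Binary Variables

The preceding constructions use large state spaces and spare values. Binary variables have neither, but their tables determine the law of the natural values at each point. We use this to control every realizing model.

**Theorem 4.** *Realizability of tables on binary variables is NP-complete, even among tables that satisfy inclusion–exclusion. The polytope of realizable tables on $n$ binary variables has extension complexity at least $2^{\Omega(2^n/n^3)}$ and at most $2^{n2^{n-1}}$.*

For a subcube $C$ of $\{0,1\}^n$, let $\mathrm{fr}(C)$ be its set of free coordinates. Write $1_S$ for the indicator vector of $S$, and $x^{\oplus i}$ for $x$ with bit $i$ flipped. The next lemma is a case of the subcube reorientation of Schurr and Szabó [19].

**Lemma 5.** *Partition $\{0,1\}^n$ into subcubes, with single points allowed. Put $f(x)=1_{\mathrm{fr}(C)}$, where $C$ is the cell containing $x$. Then $f$ is a simple system.*

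*Proof.* We have $f_i(x)=1$ exactly when $x$ and $x^{\oplus i}$ lie in the same cell. So $f_i$ does not depend on $x_i$.

Take an experiment with free set $S$, and let $o$ be its extension with $o_S=0$. For any extension $x$ and any subcube $C$,
$$x\in C\ \text{ and }\ x_S=(1_{\mathrm{fr}(C)})_S\iff o\in C\ \text{ and }\ x=o+1_{\mathrm{fr}(C)\cap S}. \tag{9}$$
Indeed, on either side $x$ and $o$ differ only in free coordinates of $C$. Exactly one cell contains $o$, so there is exactly one solution. ∎

Now let $\mathcal D$ be a family of subcubes of positive dimension, any two of which share at most one point. The members through a given point then have disjoint free sets. For $y\in\mathbb R^{\mathcal D}$, call $y(x)=\sum_{C\ni x}y_C$ the *load* at $x$. For an experiment $e$, with $S$ and $o$ as above, define
$$P^y_e=\sum_{C\ni o}y_C\,[\,o+1_{\mathrm{fr}(C)\cap S}\,]+(1-y(o))\,[o].$$
The array $P^y$ is an affine function of $y$.

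**Lemma 6.** *If $y\ge0$ and all loads are at most one, then $P^y$ is a table satisfying inclusion–exclusion. For arbitrary $y$, the array $P^y$ is a realizable table if and only if $y$ lies in the stable set polytope of the intersection graph of $\mathcal D$.*

*Proof.* Let $\nu_x$ put mass $y_C$ on the vector $1_{\mathrm{fr}(C)}$ for each member $C\ni x$, and mass $1-y(x)$ on the zero vector. These vectors are distinct. By (9), $P^y_e(x)$ is the $\nu_x$-mass of the vectors that agree with $x$ on $S$. So $\mu_x$ is the image of $\nu_x$ under the bijection $z\mapsto\{i:z_i=x_i\}$. This proves the first assertion.

Suppose that $y$ is the vector of marginals of a random disjoint subfamily of $\mathcal D$. Complete the subfamily to a partition by adding single points. Lemma 5 gives a simple model, and by (9) its table is $P^y$.

Conversely, suppose that $F$ realizes $P^y$. By Lemma 1, $F(x)$ has law $\nu_x$ for every $x$. Call $C$ *active at* $x\in C$ if $F(x)=1_{\mathrm{fr}(C)}$. This has probability $y_C$.

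If $C$ is active at $x$ and $i\in\mathrm{fr}(C)$, then $F_i(x^{\oplus i})=F_i(x)=1$. The only member through $x^{\oplus i}$ in which $i$ is free is $C$. So $C$ is almost surely active at $x^{\oplus i}$ as well. Thus each member is almost surely active at all of its points or at none. At most one member is active at each point, so the active members form a random disjoint subfamily with marginals $y$. ∎

For example, take the square $\{0,1\}^2\times\{0\}$ and the four edges of the path $000,001,101,111,110$. Their intersection graph is a five-cycle. With all weights $1/2$, the table satisfies inclusion–exclusion. It is not realizable, because the weights sum to $5/2$ and at most two members are disjoint.

To embed a general graph in a small cube, we use the following routing lemma, proved in Appendix A.

**Lemma 7.** *Let a graph of maximum degree $d$ have its vertices placed at distinct points of $\{0,1\}^k$. Its edges can be routed along simple paths of the cube and divided into $O(dk^2)$ classes, so that paths in the same class are vertex-disjoint.*

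*Proof of Theorem 4.* Let $H$ be a graph on $m$ vertices, and put $k=\lceil\log_2m\rceil+1$. Identify the vertices with distinct points of even weight in $\{0,1\}^k$. Orient each edge and route it along a simple path, which necessarily has even length. Divide the paths into classes of vertex-disjoint paths, and name the classes by distinct strings in $\{0,1\}^r$, with $r\ge1$.

We work in dimension $n=k+1+r$. To each vertex $u$ assign the subcube
$$C_u=\{u\}\times\{0\}\times\{0,1\}^r.$$
To an edge from $u$ to $v$ in class $z$ assign the *wire*
$$(u,0,z),\ (u,1,z),\ \dots,\ (v,1,z),\ (v,0,z),$$
whose middle part follows the route of the edge. The wires have even length and are pairwise vertex-disjoint. They meet the subcubes $C_u$ only at their ends.

Let $\mathcal D$ consist of the subcubes $C_u$ and all edges of all wires. Any two members share at most one point. Given $w\in\mathbb R^{V(H)}$, define weights $y^w$ as follows. The subcube $C_u$ has weight $w_u$. The edges of a wire starting at $C_u$ have the weights $1-w_u,\,w_u,\,\dots,\,1-w_u,\,w_u$, in order. We claim that
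$$P^{y^w}\text{ is a realizable table}\iff w\in\mathrm{STAB}(H). \tag{10}$$

Suppose that $I$ is a random independent set of $H$ with marginals $w$. For $u\in I$, select $C_u$ and the even-numbered edges of its outgoing wires. For $u\notin I$, select the odd-numbered edges of its outgoing wires. The selected members are disjoint and have marginals $y^w$, so Lemma 6 applies.

Conversely, by Lemma 6 a realizable table gives a random disjoint subfamily with marginals $y^w$. If two members intersect and their weights sum to one, then almost surely exactly one of them is selected. Following a wire from $u$ to $v$, we find that its last edge is selected exactly when $C_u$ is. That edge meets $C_v$. So the vertices $u$ with $C_u$ selected form an independent set with marginals $w$. This proves (10).

For NP-hardness, take $H=G^\triangle$ and $w\equiv1/3$. Use shortest paths, each in its own class. Then $n=O(\log m)$, so the table has polynomial size. All loads are at most one, so it satisfies inclusion–exclusion. By (2) and (10), it is realizable exactly when $G$ is 3-colourable.

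For the lower bound, let $n$ be large and put $m=\lfloor c\,2^n/n^2\rfloor$ for a small constant $c>0$. Take $H$ from Fact 3. Since $2^k\le4m$, the choice $r=n-k-1$ gives $2^r\ge n^2/(8c)$. For small $c$, this is enough to name the classes of Lemma 7. By (10), $\mathrm{STAB}(H)$ is the preimage of the realizable polytope under an affine map. Substituting that map into a linear description of the realizable polytope gives a description of $\mathrm{STAB}(H)$ with no additional inequalities. The number of inequalities is therefore $2^{\Omega(m/\log m)}=2^{\Omega(2^n/n^3)}$.

For the upper bound, use one nonnegative variable for each simple system. There are at most $2^{n2^{n-1}}$ systems. ∎

## 7 Acyclic and Two-Variable Models

Two special cases show where the hardness begins. The first is the case of Ref. [1]. Say that a table *respects the order* $1<\dots<n$ if, for every $k$, the marginal of $P_{(A,a)}$ on the first $k$ variables depends only on the part of $(A,a)$ that concerns those variables.

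**Proposition 1** (Tian, Kang and Pearl [1]). *A table is realized by a model in which each $f_i$ depends only on $x_1,\dots,x_{i-1}$ if and only if it respects this order and satisfies inclusion–exclusion.*

Appendix B gives a proof that also supplies an efficient sampler for the model. For fixed $n$, acyclic models can therefore be properly learned in polynomial time. One estimates the table, finds the nearest table satisfying Proposition 1 by solving a linear program for each order, and outputs the sampler. So the hardness in Corollary 1 is caused by feedback, since latent confounding alone does not produce it.

The second case is that of two variables. An experiment that fixes one variable can be identified with a line $\ell$, that is, a row or column of the grid $\mathcal X_1\times\mathcal X_2$. Write $P_\ell$ for its distribution and $P_\emptyset$ for the observational distribution.

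**Proposition 2.** *A table on two variables is realizable if and only if there are numbers $y^p(\ell,x)\ge0$, indexed by points $p$, lines $\ell$ and points $x\in\ell$, such that*
$$\sum_{x\in\ell}y^p(\ell,x)=P_\emptyset(p),\qquad y^p(\ell,p)=P_\emptyset(p)\ \text{ for }\ell\ni p,$$
$$\sum_{\ell\ni x}y^p(\ell,x)\le P_\emptyset(p)\ \text{ for }x\ne p,\qquad \sum_p y^p(\ell,x)=P_\ell(x).$$
*In particular, realizability on two variables is decidable in polynomial time.*

*Proof.* A system chooses one point on each line. It is simple with observational solution $p$ exactly when both lines through $p$ choose $p$ and no other point is chosen twice. Given a simple model, let $y^p(\ell,x)$ be the probability that the observational solution is $p$ and $\ell$ chooses $x$. These numbers satisfy the constraints.

Conversely, take $p$ with $P_\emptyset(p)>0$. On the lines that avoid $p$, the numbers $y^p/P_\emptyset(p)$ form a fractional bipartite matching of lines to points that saturates those lines. By integrality of the bipartite matching polytope, it is a mixture of matchings that saturate them. Adding the choice of $p$ by its own two lines turns each matching into a simple system with observational solution $p$. Mixing over $p\sim P_\emptyset$ realizes the table. ∎

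## 8 Conclusion

Inclusion–exclusion says that the agreement set at each point has a probability distribution. With a causal order, these distributions can always be joined into one model, a variable at a time. With feedback, they must be joined subject to Lemma 2. When spare values are available this is the whole requirement, but it is expressive enough to encode graph colouring. As a result, testing and proper learning are hard from three variables onward, and binary models have no small linear description.

Three questions remain. First, Theorem 1 needs spare values. Without them, we do not know whether realizability of a short list of experiments on many variables is in NP. This is close to the question of NP membership for the logic of unique-solution models in Ref. [5]. Second, our constant $\varepsilon_0$ for three variables is small, and the best error achievable in polynomial time for a given $n$ is unknown. Third, the hard instances use unrestricted mechanisms. It would be useful to know whether a natural restriction, such as monotonicity, permits efficient proper learning in the presence of feedback.

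## Appendix A: Proof of Lemma 7

We route through random intermediate points, as in Ref. [20]. For each edge, independently choose a uniform point of $\{0,1\}^k$. From each endpoint, walk to that point by correcting the bits from left to right. The two walks together contain a simple path between the endpoints with at most $2k+1$ points.

Fix a point $z$ and $j\in\{0,\dots,k\}$. A walk can be at $z$ after processing $j$ bits only if its start agrees with $z$ in the last $k-j$ bits. There are at most $d2^j$ such walks, and each is then at $z$ with probability $2^{-j}$. So the expected number of edges whose walks visit $z$ is at most $d(k+1)$.

Put $R=6d(k+1)$. The edges are routed independently, so by the Chernoff bound at least $R$ of them visit $z$ with probability at most $2^{-R}$. A union bound over the $2^k$ points shows that, for some choice, every point lies on fewer than $R$ paths. Each path then meets fewer than $(2k+1)R$ others. Greedy colouring gives $O(dk^2)$ classes. ∎

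## Appendix B: Proof of Proposition 1

Necessity follows from Lemma 1 and the fact that later variables do not affect earlier ones.

For sufficiency, note that a table respecting the order induces a table on the first $k$ variables, for every $k$. Let $\mu^{(k)}$ denote its functions from Definition 3. Applying (1) to sets $S\subseteq\{1,\dots,k\}$ shows that $\mu^{(k)}_{x_{\le k}}$ is the image of $\mu_x$ under $T\mapsto T\cap\{1,\dots,k\}$. In particular it is nonnegative. For an assignment $z$ of the first $k-1$ variables, a value $c\in\mathcal X_k$ and a set $T\subseteq\{1,\dots,k-1\}$, we also get
$$\mu^{(k)}_{(z,c)}(T)+\mu^{(k)}_{(z,c)}(T\cup\{k\})=\mu^{(k-1)}_z(T). \tag{11}$$
In an experiment that leaves variable $k$ free, summing over its value gives the table on $k-1$ variables. Möbius inversion then gives
$$\sum_{c}\mu^{(k)}_{(z,c)}(T\cup\{k\})=\mu^{(k-1)}_z(T). \tag{12}$$

We draw $F_1,F_2,\dots$ in turn. Suppose that $F_1,\dots,F_{k-1}$ have been drawn so that the agreement set at each $z$ has law $\mu^{(k-1)}_z$. For each $z$, let $T$ be that agreement set, and set $F_k(z)=c$ with probability
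$$\mu^{(k)}_{(z,c)}(T\cup\{k\})\big/\mu^{(k-1)}_z(T).$$
The denominator is almost surely positive, and by (12) these probabilities sum to one. By (11), the agreement set at $(z,c)$ now has law $\mu^{(k)}_{(z,c)}$.

After step $n$, equation (1) shows that $F$ realizes the table. The procedure takes time polynomial in the size of the table. ∎
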